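# G-Invariant Representations beyond Coorbits: The Optimal Target Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a finite group $G$ act orthogonally on a real vector space $V$ of dimension $d$. Coorbit filter banks give bi-Lipschitz embeddings of $V/G$ into $\mathbb R^{2d}$. We ask how many coordinates are needed. If $\operatorname{rank}(g-I)\ge d/p$ for every element $g$ of prime order $p$, the answer is
$$d+\max_E \frac{\operatorname{codim}V^E}{p-1}+o(d),$$
where $E$ ranges over the elementary abelian $p$-subgroups of $G$, for all primes $p$. The lower bound holds for all continuous invariants, and the upper bound is attained by piecewise linear bi-Lipschitz ones. For multichannel signals on any finite group the answer becomes $(1+p^{-1}+\dots+p^{-r})d+o(d)$, where $p$ is the smallest prime dividing $|G|$ and $r$ is the $p$-rank of $G$. Periodic signals of even length $n$, up to translation, require exactly $3n/2+o(n)$ coordinates.

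## 1 Introduction

Data often carry a symmetry that a learning algorithm should ignore. A periodic signal has no preferred starting point, and an image may arrive rotated or reflected. One removes the symmetry by mapping the data space $V\cong\mathbb R^d$ to a feature space $\mathbb R^m$ by a map that is invariant, separates orbits, and is stable under perturbations. The number $m$ of features is the most basic cost of this step.

For every finite group $G$, the choice $m=2d$ is enough. Dym and Gortler [17] showed that $2d+1$ generic invariants separate orbits. Cahill, Iverson, Mixon and Packer [11] did the same with $2d$ max filters. Balan and Tsoukanis [5] replaced the maximum by any entry of the sorted coorbit, and these maps are bi-Lipschitz whenever they are injective [6, 7].

Our starting point is [5, Theorem 3.6 and Remark 3.17]. There the number of *windows* drops below $2d$ by an amount determined by the ranks of the operators $g-\lambda I$, while the *target dimension* remains $2d$. We ask whether such spectral data can lower the target dimension itself, and how far.

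The only lower bound we know for general representations is $m\ge d$; see [18, 29] for permutations and [10] for translations. Stronger bounds hold for polynomial invariants over algebraically closed fields [16], but they do not apply to continuous real invariants. For free actions on a sphere the question is a classical one about manifolds. Davis [13] showed that $G=\{\pm I\}$ requires $2d-O(\log d)$ coordinates, and Rees [27] embedded odd torsion manifolds in about $3/2$ times their dimension; see also [32].

For a prime $p$ dividing $|G|$, let $c_p$ be the largest codimension of the fixed space of a subgroup isomorphic to some $(\mathbb Z/p)^r$. Let $\gamma_p$ be the least rank of $g-I$ over elements of order $p$. We prove that, for fixed $G$, the least possible $m$ satisfies
$$
d+\max_p\frac{c_p}{p-1}-O(\log d)\ \le\ m\ \le\ d+\max_p\frac{c_p+(d-p\gamma_p)_+}{p-1}+o(d). \tag{1}
$$
The two sides agree up to $o(d)$ when $\gamma_p\ge d/p$ for all $p$. This includes signals on every finite group. Here are some values, with $p$ the smallest prime factor of $n$.

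| Data | Symmetry | $m/d$, up to $o(1)$ as $n\to\infty$ |
|---|---|---|
| periodic signals of length $n$ | translations | $1+1/p$ |
| periodic $n\times n$ images | translations | $1+1/p+1/p^2$ |
| $n\times n$ images | the 4 rotations | $3/2$ |
| $n\times n$ images | the 8 symmetries of the square | $7/4$ |
| $n\times n\times n$ volumes | the 48 symmetries of the cube | $15/8$ |

Our lower bound uses the $p$-fold deleted product of Wu [33] and, following Davis [13], Euler classes in a complex oriented cohomology theory. Its last step was suggested by pole reduction in $p$-adic cohomology [1]. Our upper bound adapts Browder's passage from Thom spaces to embeddings [8]. It depends on the discovery by Stolz [28] and Meyer [25] that groups with elements of order $p^2$ admit equivariant maps that lower dimension.

The rest of this section fixes notation and lists the results we quote. In Section 2 we prove the lower bound in (1). In Section 3 we prove the upper bound and apply both to signals.

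### 1.1 Notation

Let $V$ be a real inner product space of dimension $d\ge2$, and let $G\le O(V)$ be a finite group of order $N>1$. The orbit space $\hat V=V/G$ has the metric $\mathrm d([x],[y])=\min_{g}\|x-gy\|$. We write $V^H$ for the fixed space of a subgroup $H$. The letter $p$ always denotes a prime. A group $(\mathbb Z/p)^r$ is *elementary abelian of rank $r$*, and the *$p$-rank* of $G$ is the largest rank of such a subgroup. For $p\mid N$ put
$$
c_p=\max\{\operatorname{codim}V^E: E\le G\text{ an elementary abelian }p\text{-group}\},
$$
$$
\gamma_p=\min\{\operatorname{rank}(g-I): g\in G\text{ of order }p\}.
$$

**Definition 1.1.** *Let $m(V,G)$ be the least $m$ for which there is a continuous map $\Psi:V\to\mathbb R^m$ with $\Psi(x)=\Psi(y)\iff[x]=[y]$. Let $m_{\rm PL}(V,G)$ be the least $m$ for which such a $\Psi$ can be chosen linear on each cone of a finite polyhedral fan.*

A map of the second kind is bi-Lipschitz on $\hat V$. The upper bound is clear. On each product of two cones, Hoffman's error bound for linear systems shows that $\|\Psi(x)-\Psi(y)\|$ is at least a constant times the distance from $(x,y)$ to the set $\{[x]=[y]\}$. That distance is $\mathrm d([x],[y])/\sqrt2$.

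Unless stated otherwise, the terms $O(\cdot)$ and $o(\cdot)$ depend on the abstract group $G$ but not on its representation.

### 1.2 Homotopy theory notation

Functors, limits and colimits are understood in the homotopy coherent sense. We write $\mathbb S$ for the sphere spectrum and $Q=\Omega^\infty\Sigma^\infty$. A space or spectrum is *$b$-connective* if $\pi_i=0$ for $i<b$. We write $X*Y$ for the join, and $SX$ for the unreduced suspension pointed at one pole, so that $S(X*Y)\simeq SX\wedge SY$. We use triangulation of semialgebraic sets and Hardt triviality [12] without comment.

The following results are quoted without proof.

**Theorem 1.2** (Freudenthal, Serre; see [30]). *For odd $c\ge3$ and $i\le p(c+1)-3$, the group $\pi_i(QS^c,S^c)$ is finite of order prime to $p$.*

**Theorem 1.3** (Adams [2], Liulevicius [23]). *Let $X$ be a $b$-connective spectrum with finite homotopy groups, whose mod $p$ cohomology is free over the exterior algebra on the Bockstein. A nonzero element of $(\pi_iX)_{(p)}$ has mod $p$ Adams filtration at most $(i-b)/(2p-2)+C$, where $C$ is an absolute constant.*

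**Theorem 1.4** (Hopkins–Smith, a form of the nilpotence theorem [14]; see [9, Appendix B]). *For each $p$ there is a function $f(D)=o(D)$ with the following property. If $X$ is a $0$-connective $p$-local spectrum and $i\le D$, every element of $\pi_iX$ of $MU$-Adams filtration at least $f(D)$ is zero.*

**Theorem 1.5** (Goodwillie [20]; see [3] for part 1, and [4] for the unpointed delooping in part 2).

1. *For a $b$-connective spectrum $F$ with $b\ge1$, the spectrum $\Sigma^\infty\Omega^\infty F$ has a natural convergent tower. Its $j$-th layer is the $jb$-connective spectrum $(F^{\wedge j})_{h\Sigma_j}$, and the map to its first stage is the counit.*
2. *A nonempty unpointed finite complex $X$ maps to a natural tower $\dots\to P_1X\to P_0X=*$. If $X$ is $c$-connected with $c\ge1$, then $X\to P_tX$ is $(t+1)c$-connected. The space $P_tX$ is naturally the fibre of a map $P_{t-1}X\to R_t(\Sigma^\infty SX)$, where $R_t$ is a functor from spectra to pointed spaces with $R_t(0)\simeq*$.*

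**Theorem 1.6** (Goerss–Hopkins–Miller [19], Drinfeld [15, Proposition 4.3]). *Morava $E$-theory $\mathbf E$ of height $h$ over $\mathbb F_p$ is an even periodic commutative ring spectrum. The ring $\mathbf E_0[[x_1,\dots,x_h]]$ has a quotient $\mathcal D$, the ring of level structures, with the following properties. It is a complete regular local ring of dimension $h$, with residue field $\mathbb F_p$ and maximal ideal $\mathfrak m=(x_1,\dots,x_h)$. In $\mathcal D$ we have $p\ne0$ and $[p](x_i)=0$, where $[p]$ is the $p$-series of the formal group law.*

**Theorem 1.7** (Wall [31, Theorem 3.3]). *Consider a degree one normal map from a compact PL manifold triad to a finite Poincaré triad $(D;C,C')$ of dimension at least $6$. Suppose that $D$ and $C$ are simply connected, and that the map is a homotopy equivalence of pairs over $(C',C\cap C')$. Then surgery relative to the part over $C'$ makes it a homotopy equivalence of triads.*

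## 2 Obstructions to injective representations

**Theorem 2.1.** *For every finite group $G$ there is a constant $C$ such that, for every faithful orthogonal representation $V$ of $G$ and every $p\mid N$,*
$$m(V,G)\ \ge\ d+\frac{c_p}{p-1}-C\log d .$$

The proof needs some reductions and four lemmas. Fix an elementary abelian $p$-subgroup $E$ with $\operatorname{codim}V^E=c_p$.

Discard each isotypic component of $V$ of multiplicity less than $C_0\log d$, where $C_0$ will be chosen last. This cannot increase $m(V,G)$, and it changes $d$ and $\operatorname{codim}V^E$ by $O(\log d)$. Replace $G$ by its image in the orthogonal group of what remains. Replace $E$ by a maximal elementary abelian $p$-subgroup containing its image. If $E$ is now trivial, invariance of domain finishes the proof. So assume that $E$ has rank $r\ge1$, and put $h=r+1$ and $m=m(V,G)$. The constants in the four lemmas do not depend on $C_0$.

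The wreath product $H=G^p\rtimes\mathbb Z/p$ acts on $V^p$. Let $A=E\times\mathbb Z/p$, with $E$ embedded diagonally. The centralizer of $\mathbb Z/p$ in $H$ is $G\times\mathbb Z/p$, so $A$ is a maximal elementary abelian $p$-subgroup of $H$.

Choose a basis for the characters of $E$ among those occurring in $V\otimes\mathbb C$, and append a faithful character of $\mathbb Z/p$. This identifies $A$ with the $p$-torsion subgroup of the torus $\mathbb T=(S^1)^h$. The characters of $\mathbb T$ are the integer linear forms in $X_1,\dots,X_h$. Each nontrivial character of $A$ extends to $\mathbb T$ as $j\ell$, with $0<j<p$ and a unique form
$$\ell=X_i-a_1X_1-\dots-a_{i-1}X_{i-1},\qquad 0\le a_1,\dots,a_{i-1}<p .$$
We call $\ell$ its *type* and $i$ its *layer*.

Let $U_i\subset V^p$ be the sum of the $A$-isotypic components of layer $i$, equipped with a complex structure. When $p=2$, we first delete one dimension from each component of odd dimension. The group $A$ acts freely on the product of unit spheres
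$$\Pi=S(U_1)\times\dots\times S(U_h)\subset V^p .$$

Let $k_\ell$ be the number of complex lines of type $\ell$ in these spaces, and put $k_*=k_{X_h}$. Let $L_i$ be the set of types $\ell\ne X_h$ of layer $i$ with $k_\ell>0$, and let $L=\bigcup_i L_i$. Then
$$
k_*+\sum_{\ell\in L}k_\ell=\tfrac12\big((p-1)d+\operatorname{codim}V^E\big)-O(1),\qquad k_\ell\ge\tfrac12(C_0\log d-1)\quad(\ell\in L). \tag{2}
$$
Moreover, $X_i\in L_i$ and $X_h-X_i\in L_h$ for $i\le r$. Put $\mu=\max\{0,\lceil(p-1)m/2\rceil-k_*\}$.

**Lemma 2.2.** *There is an $A$-map $\Pi\to U\setminus\{0\}$, where $U$ is the sum of $\mu+k_*$ complex lines of type $X_h$ and at most $|H|$ further nontrivial lines.*

*Proof.* Let $\Psi:V\to\mathbb R^m$ separate orbits. For $z=(z_1,\dots,z_p)\in\Pi$, define $\varphi_z:H\to\mathbb R$ by $\varphi_z(g)=\langle z,gz\rangle$. Let $A$ act on such functions by conjugation. Send $z$ to the projection of $(\Psi(z_1),\dots,\Psi(z_p),\varphi_z)$ orthogonally to the $A$-fixed vectors. The target embeds in a representation $U$ as in the statement.

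Suppose that $z$ maps to zero. Then the $z_j$ lie in one $G$-orbit, so the stabilizer $H_z$ contains a conjugate of $\mathbb Z/p$. Also $\varphi_z$ is $A$-invariant, so $A$ normalizes $H_z=\{g:\varphi_z(g)=\|z\|^2\}$. Hence $A$ normalizes a Sylow $p$-subgroup of $H_z$ and centralizes an element of order $p$ in it. By maximality this element lies in $A$. This contradicts the freeness of the action on $\Pi$. $\square$

Let $x_\ell\in\mathcal D$ be the Euler class of $\ell$, so that $x_\ell\equiv\ell(x)$ modulo $\mathfrak m^2$. Put $e_i=\prod_{\ell\in L_i}x_\ell^{k_\ell}$. The leading form of $e_i$ involves only $X_1,\dots,X_i$ and is monic in $X_i$. These leading forms are therefore a regular sequence, and so are the $e_i$.

**Lemma 2.3.** *There is a product $B$ of $b\le|H|$ of the classes $x_\ell$ such that $Bx_h^\mu\in(e_1,\dots,e_h)$.*

*Proof.* Let $R=\mathbf E^{B\mathbb T}$. The kernel of $\pi_0R\to\mathcal D$ is generated by a regular sequence $(z_i)$, because both rings are regular. The element $z_i$ acts null-homotopically on $R/z_i$, since the obstruction lies in $\pi_1(R/z_i)=0$. Thus the $R$-module $\mathbf D=\bigotimes_iR/z_i$ has $\pi_0\mathbf D=\mathcal D$, and every element of the kernel acts null-homotopically on it.

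For a $\mathbb T$-space $Z$ put $\mathbf D(Z)=\mathbf E^{Z_{h\mathbb T}}\otimes_R\mathbf D$. By the Gysin sequence, $\mathbf D(Z\times S(U'))$ is the cofibre of multiplication by the Euler class of $U'$ on $\mathbf D(Z)$. The Euler class of $j\ell$ is a unit times that of $\ell$. Hence
$$\pi_0\mathbf D(\Pi)=\mathcal D/(e_1,\dots,e_r,x_h^{k_*}e_h).$$

The space $\mathbb T/A$ is a product of circles with Euler classes $[p](x_i)$. These act null-homotopically, so $\pi_0\mathbf D(\Pi)\to\pi_0\mathbf D(\Pi\times\mathbb T/A)$ is injective. By Lemma 2.2, the Euler class of $U$ vanishes on $(\Pi\times\mathbb T/A)_{h\mathbb T}=\Pi_{hA}$. Therefore $Bx_h^{\mu+k_*}\in(e_1,\dots,e_r,x_h^{k_*}e_h)$. We may cancel $x_h^{k_*}$, since $x_h$ is not a zero divisor modulo $(e_1,\dots,e_r)$. $\square$

We now remove the formal group law. For $y=(y_1,\dots,y_r)$ write $\ell(y)=\ell(y_1,\dots,y_r,1)$.

**Lemma 2.4.** *There is a constant $C_1$ such that, for every $s\ge1$, we can write $1=u_1+\dots+u_h$ in $(\mathbb Z/p^s)[y]$, where $\deg u_i\le\mu+C_1s$ and $u_i$ is divisible by $\prod_{\ell\in L_i}\ell(y)^{(k_\ell-C_1s)_+}$.*

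*Proof.* Expand $p=\phi(x)$ in $\mathcal D$, where the power series $\phi$ has coefficients in $\{0,\dots,p-1\}$ and order $\rho\ge1$. The ring $\mathbb Z_p[[X]]/(p-\phi)$ is regular of dimension $h$ and maps onto $\mathcal D$, so it equals $\mathcal D$. Lift each $x_\ell$ to a power series with leading term $\ell$. This gives lifts of $B$ and of the $e_i$.

Since the leading forms of the $e_i$ are a regular sequence, Lemma 2.3 gives
$$BX_h^\mu=\sum_ia_ie_i+(p-\phi)q$$
with each $a_ie_i$ of order at least $\mu+b$. Comparing lowest terms shows that $q$ also has order at least $\mu+b$. Substitute $X=(ty,t)$ and divide by $t^{\mu+b}$. We obtain an identity
$$\tilde B=\sum_i F_i+(p-t^\rho v)\tilde q\qquad\text{in }\mathbb Z_p[y][[t]].$$
The coefficient of $t^j$ in $F_i$ has degree at most $\mu+b+j$ and is divisible by $\prod_{\ell\in L_i}\ell(y)^{(k_\ell-j)_+}$. The coefficients of $t^j$ in $v$ and $\tilde B$ have degree at most $j+O(1)$.

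Let $\Delta\in\mathbb Z[y]$ be the value of $v\tilde B$ at $t=0$. Its leading coefficient in the graded lexicographic order is prime to $p$. Put $K=(\mathbb Z/p^s)[y,\Delta^{-1}]$. Say that an element of $K$ has *height at most $n$* if it equals $P/\Delta^n$ with $\deg P\le C'n$, where $C'$ is a large constant. The coefficients of $t^j$ in $v^{-1}$ and $\tilde B^{-1}$ have height at most $j+1$.

By Weierstrass division, $K[[t]]/(p-t^\rho v)$ is free over $K$ on $1,t,\dots,t^{\rho-1}$. In this ring $t^{\rho s}=0$. Let $\lambda$ denote the coefficient of $1$. We compute $\lambda(t^j)$ by repeatedly substituting $t^\rho=pv^{-1}$. Each substitution gains a factor $p$, so a nonzero term uses fewer than $s$ of them. The indices of the coefficients of $v^{-1}$ in such a term add up to at most $\rho s$. Consequently $\lambda(\tilde B^{-1}t^j)$ has height $O(s)$ for all $j$, and it vanishes for $j\ge\rho s$.

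Clear denominators in $1=\sum_i\lambda(\tilde B^{-1}F_i)$. We get $\Delta^n=\sum_iu_i'$ in $(\mathbb Z/p^s)[y]$, where $n=O(s)$ and the $u_i'$ have the asserted degree and divisibility properties. Let $y^\alpha$ be the leading monomial of $\Delta^n$, and apply the divided derivative $\partial^\alpha/\alpha!$. It turns $\Delta^n$ into a constant unit. By the Leibniz rule, it lowers each exponent of divisibility by at most $|\alpha|=O(s)$. $\square$

The next lemma shows that such a partition of unity has large degree.

**Lemma 2.5.** *Let $k_\ell'>r$ for $\ell\in L$. Suppose that $1=u_1+\dots+u_h$ in $(\mathbb Z/p^s)[y]$, where $\deg u_i\le\nu$ and $u_i$ is divisible by $\prod_{\ell\in L_i}\ell(y)^{k'_\ell}$. If $p^s>(\nu+1)^r$, then $\nu\ge\sum_{\ell\in L}(k_\ell'-r)$.*

*Proof.* Put $f_{i,j}=\prod_{\ell\in L_i}\ell(y)^{k'_\ell-j}$. For $0\le j\le r$ we construct polynomial $j$-forms $\omega_I$ over $\mathbb Z/p^s$, alternating in $I=(i_0,\dots,i_j)$, such that
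$$\omega_i=u_i,\qquad d\omega_I=\sum_i\omega_{iI}\quad(j<r).$$
The coefficients of $\omega_I$ will have degree at most $\nu$ and be divisible by $\prod_{i\in I}f_{i,j}$.

Suppose the $j$-forms have been constructed. Since $d1=0$ and $d^2=0$, the family $(d\omega_I)$ is a cycle for the operator $(\delta\omega)_J=\sum_i\omega_{iJ}$. Its $I$-th member is divisible by $\prod_{i\in I}f_{i,j+1}$. After homogenization, the families with this divisibility and with degree at most $\nu$ form the degree $\nu$ part of the Koszul complex of $f_{1,j+1},\dots,f_{h,j+1}$. This sequence is regular over $\mathbb Z/p^s$, being monic in successive variables. So the cycle is a boundary, which gives the $(j+1)$-forms.

Lift all the forms to $\mathbb Z$, preserving degrees and divisibility, and put
$$I_j=\int_{[0,1]^j\times\{0\}}\omega_{1,\dots,j,h}.$$
For $i\le r$, a form containing the index $i$ vanishes on $y_i=0$. A form containing the index $h$ vanishes on every hyperplane $y_i=1$. In particular $I_0=u_h(0)\equiv1$ modulo $p$.

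Apply Stokes' theorem to $\omega_{1,\dots,j-1,h}$ on $[0,1]^j\times\{0\}$. Only the face $y_j=0$ contributes to the boundary integral, and only the term $i=j$ contributes to the integral of $\sum_i\omega_{i,1,\dots,j-1,h}$. Hence $I_j=\pm I_{j-1}+p^s\epsilon_j$, where $\epsilon_j$ is the integral of an integer polynomial of degree at most $\nu$. The integral of each monomial has denominator at most $(\nu+1)^r<p^s$, so $p^s\epsilon_j\in p\mathbb Z_{(p)}$.

It follows that $I_r$ is a $p$-adic unit, so $\omega_{1,\dots,h}$ is nonzero modulo $p^s$. Its coefficient is divisible by $\prod_if_{i,r}$ and has degree at most $\nu$. This proves the inequality. $\square$

*Proof of Theorem 2.1.* We may assume $m\le2d$, so $\mu\le pd$. Choose $s=O(\log d)$ with $p^s>(\mu+C_1s+1)^r$. If $C_0$ is large, then $k_\ell-C_1s>r$ for all $\ell\in L$. Lemmas 2.4 and 2.5 give $\mu\ge\sum_{\ell\in L}k_\ell-O(\log d)$. The right side is positive if $C_0$ is large, so $\mu+k_*=\lceil(p-1)m/2\rceil$. Now use (2). $\square$

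## 3 Representations in low dimension

**Theorem 3.1.** *Fix a finite group $G$. For its faithful orthogonal representations $V$,*
$$m_{\rm PL}(V,G)\ \le\ d+\max_{p\mid N}\frac{c_p+(d-p\gamma_p)_+}{p-1}+o(d).$$
*If $G$ is abelian, the error term is $O(\sqrt d\log N+\log^2N)$ with an absolute constant.*

An embedding of $\hat V$ in $\mathbb R^n$ assigns a Thom space to every open subset of $\hat V$. We construct such a system of spaces directly, one prime at a time, and then recover an embedding by surgery. The first step is to compress the free part of the action.

### 3.1 Compression of free actions

The first lemma follows the method of Stolz [28] and Meyer [25].

**Lemma 3.2.** *Let $L$ be a faithful complex character of $\mathbb Z/p^a$. There is an equivariant map of unit spheres $S(kL)\to S(jL^{\otimes p})$ whenever $1\le k\le p(j-a-C)$, where $C$ is an absolute constant.*

*Proof.* Let $Y$ be the lens space $S((k+1)L)/(\mathbb Z/p^a)$. Let $\Gamma_i$ be the spectrum of stable sections over $Y$ of the one-point compactification of $iL^{\otimes p}$. It is finite and $(2i-2k-1)$-connective. The stable Euler class of $jL^{\otimes p}$ is the image of $1$ under $\Gamma_0\to\Gamma_1\to\dots\to\Gamma_j$.

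In homology, each of these maps is multiplication by $pc_1(L)$. So each is zero in mod $p$ homology, and the composite of the first $a$ is zero in integral homology. Put $\tau=\operatorname{fib}(\mathbb S\to H\mathbb Z)$. The Euler class therefore lifts to an element of $\pi_0(\tau\wedge\Gamma_j)$ of Adams filtration at least $j-a$. The cohomology of $\tau$ is free over the Bockstein, so Theorem 1.3 applies. The class vanishes at $p$ if $j-a>(k-j)/(p-1)+O(1)$, and this holds for suitable $C$.

A null-homotopy is a section of the bundle of stable paths from $0$ to $\infty$, whose fibre is $(QS^{2j-1})_{(p)}$. The unit sphere bundle maps to this bundle by taking meridians. By Theorem 1.2, the relative homotopy groups of the fibres in degrees at most $2k$ are torsion groups without $p$-torsion. The cohomology of $Y$ with such coefficients vanishes in degrees $1,\dots,2k$. Hence the sphere bundle has a section over the $2k$-skeleton of $Y$. $\square$

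To pass from abelian groups to all groups we use flag manifolds, as in [22].

**Lemma 3.3.** *There is a finite $G$-complex $B_D$ of dimension $o(D)$, with abelian stabilizers, that receives a $G$-map from every free $G$-complex of dimension at most $D$.*

*Proof.* Let $\mathrm{Fl}$ be the manifold of complete flags in a fixed faithful unitary representation of $G$. Its stabilizers are abelian. Let $Y$ be a finite $D$-skeleton of $BG$, and regard $G$-spaces as bundles over $Y$. It suffices to find a section of the $J$-fold join $\mathrm{Fl}^{*J}$ with $J=o(D)$.

Let $\alpha:S^0\to S\mathrm{Fl}$ be the inclusion of the poles. By the projective bundle theorem, some $MU$-cohomology class on the flag bundle has fibre integral $1$. By fibrewise Poincaré duality, $MU\wedge\mathrm{Fl}_+\to MU$ has a section over $Y$. Thus $\alpha$ becomes fibrewise null after smashing with $MU$.

It follows that $\alpha^{\wedge j}$ has $MU$-Adams filtration at least $j$ in $\pi_0$ of the spectrum of stable sections of $(S\mathrm{Fl})^{\wedge j}$. That spectrum is $(-D)$-connective. By Theorem 1.4, $\alpha^{\wedge j}$ vanishes at all primes dividing $N$ for some $j=o(D)$. It vanishes at the other primes by transfer, since $\alpha$ is nonequivariantly null. So $\alpha^{\wedge j}$ is stably fibrewise null.

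Consequently $\mathrm{Fl}^{*J}\to\mathrm{Fl}^{*(J+j)}$ induces a fibrewise null map on each $R_t(\Sigma^\infty S(-))$ of Theorem 1.5. A section of $P_{t-1}(\mathrm{Fl}^{*J})$ therefore gives a section of $P_t(\mathrm{Fl}^{*(J+j)})$.

Fix $\epsilon>0$ and start with $J=\lceil\epsilon D\rceil+2$ and $t=0$. After $t=\lceil1/\epsilon\rceil$ steps we have a section of $P_t(\mathrm{Fl}^{*(J+tj)})$. The map from the join to this space is $D$-connected, so the section lifts. Finally, $J+tj=\epsilon D+o(D)$ and $\epsilon$ was arbitrary. $\square$

If $G$ is abelian, we take $B_D$ to be a point.

**Proposition 3.4.** *There is a finite $G$-complex $X_D$ of dimension at most $D/p+o(D)$, on which no element of order $p^2$ has a fixed point, that receives a $G$-map from every free $G$-complex of dimension at most $D$. If $G$ is abelian, the error term is $O(\sqrt D\log N+\log^2N)$ with an absolute constant.*

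*Proof.* The infinite join of the map in Lemma 3.2 is a map $S(\infty L)\to S(\infty L^{\otimes p})$. For every $n$, it sends the $n$-skeleton into the $(jn/k+2j)$-skeleton.

Let $A$ be an abelian group whose Sylow $p$-subgroup has $\rho$ cyclic factors, each of order at most $p^a$. Take the product of these maps over the cyclic factors. We obtain an $A$-map from the universal free complex $EA$ to a complex $X_A$ on which elements of order $p^2$ have no fixed point. It sends the $n$-skeleton into the $(jn/k+2j\rho)$-skeleton. For $G=A$, take $j=\lceil\sqrt D\rceil+2(a+C)$ and $k=p(j-a-C)$.

For general $G$, fix $j$ and $k$ with $j/k\le1/p+\epsilon$. Put $t=\dim B_D+1$. The complex $B_D$ maps to the $t$-fold join of $\coprod_AG/A$, where $A$ runs over the abelian subgroups. Hence the $D$-skeleton of $EG$ maps to the $t$-fold join of $\coprod_AG\times_AEA$. Make this map cellular, and compose it with the join of the maps $G\times_AEA\to G\times_AX_A$.

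A cell of the join is a join of cells whose dimensions add up to at most its own dimension. The image therefore lies in a subcomplex of dimension at most $(1/p+\epsilon)D+O_\epsilon(t)$. Since $t=o(D)$, this proves the proposition. $\square$

### 3.2 Models of semialgebraic sets

Fix $p$. In this subsection and the next, spectra and simply connected homotopy types are localized at $p$. The letters $Y$ and $Z$ denote locally compact semialgebraic sets, and their closed subsets and maps are semialgebraic. Orbit spaces of such sets under linear actions of $G$ are again of this kind.

For an open set $U\subset Z$, let $F_Z(U)=\Gamma_c(U;\mathbb S)$ be its compactly supported stable cohomotopy spectrum. When $U$ is semialgebraic, this is the Spanier–Whitehead dual of the one-point compactification. We have $H_iF_Z(U)=H_c^{-i}(U;\mathbb Z_{(p)})$, so $F_Z(U)$ is $(-\dim Z)$-connective. The functor $F_Z$ is a cosheaf [24, §5.5.5].

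Write $\pi_*F(U)=F(\pi^{-1}U)$, omitting $\pi_*$ for inclusions. A proper map $\pi:Z\to Y$ induces $F_Y\to\pi_*F_Z$. A closed set $Z_0\subset Z$ with complement $Z^\circ$ gives a cofibre sequence
$$F_{Z^\circ}\to F_Z\to F_{Z_0}\xrightarrow{\ \partial\ }\Sigma F_{Z^\circ},$$
which is natural for proper maps.

**Definition 3.5.** *A* desuspension *of a cosheaf $F$ is a functor $T$ from open sets to pointed simply connected spaces, together with an equivalence $\Sigma^\infty T\simeq F$. An* $n$-model *of $Z$ is a desuspension of $\Sigma^nF_Z$.*

The suspension of an $n$-model is an $(n+1)$-model. An $n$-model $T$ of $Z$ gives $n$-models $T^\circ(U)=T(U\cap Z^\circ)$ of $Z^\circ$ and $T/T^\circ$ of $Z_0$, and the Puppe map $T/T^\circ\to\Sigma T^\circ$ realizes $\partial$. Conversely, suppose $T_0$ and $T^\circ$ are $n$-models of $Z_0$ and $Z^\circ$. The cofibre of any map $T_0\to\Sigma T^\circ$ realizing $\partial$ is an $(n+1)$-model of $Z$.

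Our cosheaves will be *constructible*, meaning that they have the form $\Gamma_c(-;\mathcal F)$ for a sheaf $\mathcal F$ that is constant on the open simplices of a finite triangulation. Let $U_\sigma$ be the open star of the simplex $\sigma$. Consider the open sets $U'\subset U_\sigma$ that meet every simplex of $U_\sigma$ in an open ball, and write $\sigma=\sigma(U')$. These sets form a basis of the topology, and $F(U')\simeq F(U_\sigma)$. The formula
$$T(U)=\operatorname*{colim}_{U'\subset U}T(U_{\sigma(U')})$$
therefore reduces the construction of desuspensions, and of maps between them, to the finite poset of stars. On this poset $\Sigma^nF_Z$ has one cell of dimension $n-\dim\sigma$ for each $\sigma$, because
$$F_Z(U_\sigma)\Big/\operatorname*{colim}_{\rho>\sigma}F_Z(U_\rho)\simeq\Gamma_c(\sigma;\mathbb S)\simeq\mathbb S^{-\dim\sigma}. \tag{3}$$

The next lemma uses the familiar splitting of a suspension by the eigenvalues of power maps; compare [26].

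**Lemma 3.6.** *There is a functor $\Lambda$ from $1$-connective spectra to pointed simply connected spaces, with natural maps $\Sigma\Omega^\infty F\to\Lambda F$ and $\Sigma^\infty\Lambda F\to\Sigma F$ that stably compose to the suspended counit. If $F$ is $b$-connective, the fibre of the second map is $(pb+1)$-connective.*

*Proof.* Choose an integer $q$ that generates $\mathbb F_p^\times$. Multiplication by $q$ on $F$ induces a self-map $[q]$ of $\Sigma\Omega^\infty F$. Using the suspension coordinate to add maps, put
$$\vartheta=\prod_{j=2}^{p-1}([q]-q^j).$$
Let $\Lambda F$ be the telescope of $\vartheta$. The counit intertwines $\vartheta$ with the $p$-local unit $\prod_j(q-q^j)$, so it extends to the telescope.

For $j<p$, the map $[q]$ acts on the homology of $(F^{\wedge j})_{h\Sigma_j}$ as $q^j$. By Theorem 1.5, $\vartheta$ is nilpotent in degrees at most $pb$ on the homology of the fibre of the suspended counit. Passing to the telescope kills these groups. $\square$

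For a pointed simply connected space $X$, let $\Phi(X)$ be the fibre of $\Sigma X\to\Lambda\Sigma^\infty X$. Stably, this map is a section of $\Sigma^\infty\Lambda\Sigma^\infty X\to\Sigma^\infty\Sigma X$. So $\Phi(X)$ is $pb$-connective when $X$ is $b$-connective.

**Lemma 3.7.**

1. *If $(p-1)n\ge p(\dim Z+1)$, then $Z$ has an $n$-model.*
2. *Let $T$ be an $n$-model of a closed set $Z_0\subset Z$. Let $T'$ be a desuspension of a constructible cosheaf on $Z$, with $b$-connective values. Let $\mathcal L_i$ be the sheaf associated with $U\mapsto\operatorname{Hom}(\pi_i\Phi(T'(U)),\mathbb Q/\mathbb Z)$. Suppose that*
$$H_c^{n-i}(Z_0;\mathcal L_i)=0\qquad\text{for all }i\ge pb .$$
*Then the suspension of any map $\Sigma^\infty T\to\Sigma^\infty T'$ is realized by a map $\Sigma T\to\Sigma T'$. In particular, this holds if $n<pb$.*

*Proof.* (1) Put $\Lambda_\sigma=\Lambda(\Sigma^{n-1}F_Z(U_\sigma))$. Since $p(n-1-\dim Z)\ge n$, the fibre of $\Sigma^\infty\Lambda_\sigma\to\Sigma^nF_Z(U_\sigma)$ is $(n+1)$-connective. We construct $T_\sigma\to\Lambda_\sigma$ by downward induction on $\sigma$, so that $\Sigma^\infty T_\sigma\to\Sigma^nF_Z(U_\sigma)$ is an equivalence.

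Put $\partial T_\sigma=\operatorname{colim}_{\rho>\sigma}T_\rho$. By (3), the first nonzero homology group of the pair $(\Lambda_\sigma,\partial T_\sigma)$ is $\mathbb Z_{(p)}$, in degree $n-\dim\sigma$. The relative Hurewicz theorem represents a generator by a cell. Attach this cell to $\partial T_\sigma$ to obtain $T_\sigma$.

(2) The stable map gives $\Sigma T\to\Sigma\Omega^\infty\Sigma^\infty T'\to\Lambda\Sigma^\infty T'$, and it suffices to lift this composite to $\Sigma T'$. On the poset of stars, the obstructions lie in the cohomology of the diagram $\Sigma T$ in degree $i+1$, with coefficients in $\pi_i\Phi(T')$, for $i\ge pb$. By (3), the cochain group in this degree is
$$\bigoplus_{\sigma\subset Z_0,\ \dim\sigma=n-i}\pi_i\Phi(T'(U_\sigma)),$$
and the differential is the simplicial boundary. The Pontryagin dual of the obstruction group is therefore $H_c^{n-i}(Z_0;\mathcal L_i)$. $\square$

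**Lemma 3.8.** *Let $\pi:Z\to Y$ be proper, and a homeomorphism over the complement of a closed set $Y_0$. Suppose that $Y_0$ and $Z_0=\pi^{-1}Y_0$ have dimension at most $\delta$, and that $(p-1)n\ge p(\delta+1)$. If $Z$ has an $n$-model, then $Y$ has an $(n+2)$-model.*

*Proof.* The connecting map for $(Y,Y_0)$ factors as
$$F_{Y_0}\to\pi_*F_{Z_0}\to\Sigma\pi_*F_{Z^\circ}=\Sigma F_{Y\setminus Y_0}.$$
The model of $Z$ realizes the second arrow. Lemma 3.7(1) gives an $n$-model of $Y_0$. Since $n<p(n-\delta)$, Lemma 3.7(2) realizes the first arrow after one suspension. Take the cofibre of the composite. $\square$

Lemma 3.7(1) requires about $p/(p-1)$ coordinates for each dimension of $Z$. We next show that a direction along which $Z$ is a product requires only one.

Call a pair $(Z,Z_0)$ *$f$-ruled* if $Z$ is partitioned into *leaves*, each homeomorphic to a Euclidean space of dimension at least $f$, with the following two properties.

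1. There is a finite filtration of $Z$ by closed unions of leaves. On each successive difference, the leaves are the fibres of a continuous map to a locally compact Hausdorff space.
2. Every $z\in Z$ has an open neighbourhood $U\times\mathbb R^k$ that meets $Z_0$ in a set $U_0\times\mathbb R^k$. The copy of $\mathbb R^k$ through $z$ is a neighbourhood of $z$ in its leaf.

**Lemma 3.9.** *Let $(Z,Z_0)$ be $f$-ruled, with $Z_0$ closed of dimension at most $\delta$ and $Z^\circ$ a smooth manifold of dimension $e$. Suppose that $c=n-e\ge3$ is odd, and that*
$$(p-1)n\ge p(\delta+1),\qquad(p-1)c\ge e-f .$$
*Then $Z$ has an $(n+2)$-model.*

*Proof.* Both $Z_0$ and $Z^\circ$ are unions of leaves. If a sheaf on either of them is locally constant on every leaf, its compactly supported cohomology vanishes in degrees less than $f$. This follows from property 1 and the Leray spectral sequence with compact supports. By Poincaré duality, the cohomology of $Z^\circ$ with local coefficients vanishes in degrees greater than $e-f$.

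By Atiyah duality, $\Sigma^nF_{Z^\circ}(U)$ is the Thom spectrum over $U\cap Z^\circ$ of the virtual bundle $\mathbb R^n-TZ^\circ$. The obstructions to realizing this bundle by a pointed $p$-local $S^c$-fibration lie in $H^{i+1}(Z^\circ;\pi_{i+c}(QS^c,S^c)_{(p)})$. By Theorem 1.2 the coefficients vanish unless $i+1>(p-1)c\ge e-f$. So the fibration exists, and its Thom spaces form an $n$-model $T^\circ$ of $Z^\circ$.

Lemma 3.7(1) gives an $n$-model of $Z_0$. Apply Lemma 3.7(2) to the connecting map, with $T'=\Sigma T^\circ$ and $b=c+1$. In a chart as in property 2, shrinking $\mathbb R^k$ to a ball does not change the homotopy type of $(U\setminus U_0)\times\mathbb R^k$, or of the Thom space over it. Hence the sheaves $\mathcal L_i$ are locally constant on leaves. For $i\ge pb$ we have $n-i\le e+c-p(c+1)<f$, so the required groups vanish. The cofibre of the resulting map is the model. $\square$

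### 3.3 Embedding the orbit space

Let $P$ be a Sylow $p$-subgroup of $G$, of order $p^a>1$. Let $J$ be the join of $a+1$ copies of $G/P$. It has dimension $a$, its stabilizers are $p$-groups, and $J^R$ is $(a-1)$-connected for every $p$-subgroup $R$. We use it to remove the other primes from all stabilizers. The algebraic fact at the start of the next proof is standard; compare [21].

**Lemma 3.10.** *There are a $G$-map $\eta:J\to J$ and an integer $u$ prime to $p$ such that $\eta^*=1-u$ on $\tilde H^*(J/H;\mathbb Z_{(p)})$ for every $H\le G$.*

*Proof.* Consider contravariant functors from the category of orbits $G/R$, with $R$ a $p$-group, to $\mathbb Z_{(p)}$-modules. We claim that the constant functor has projective dimension at most $a$.

Restriction to the orbit category of a $p$-subgroup $S$ preserves projectives and makes the constant functor free. Thus every syzygy $\Omega^j$ of the constant functor becomes projective over $S$. Suppose inductively that $\Omega^j$ vanishes on subgroups of order greater than $p^{a-j}$. Let $|R|=p^{a-j}$, and let $S$ be a Sylow $p$-subgroup of the normalizer $N_G(R)$.

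Over $S$, the functor $\Omega^j$ is a summand of a free functor generated at subgroups of order at most $|R|$. Its value at $R$ is therefore projective over $S/R$, and hence over $N_G(R)/R$. We can then choose a surjection from a projective functor onto $\Omega^j$ that is an isomorphism on all subgroups of order at least $p^{a-j}$. Its kernel $\Omega^{j+1}$ continues the induction, and $\Omega^{a+1}=0$. This proves the claim.

The chain groups $C_i(J^R)$ form a partial free resolution of the constant functor. By the claim, there is a natural retraction $\theta:C_a(J^R)\to H_a(J^R)$ over $\mathbb Z_{(p)}$. Choose $u$ prime to $p$ such that $u\theta$ is integral. On each orbit of $a$-simplices $\sigma$, with stabilizer $R$, alter the identity map by an element of $\pi_a(J^R)$ with Hurewicz image $-u\theta(\sigma)$. The resulting map $\eta$ acts as $1-u$ on each $H_a(J^R)$.

Over a $p$-subgroup $S$, the exact sequence $0\to H_a\to C_a\to\dots\to C_0\to\mathbb Z_{(p)}\to0$ splits. Taking its colimit over the orbits of $S$ proves the assertion for $H=S$. The general case follows by transfer to a Sylow $p$-subgroup of $H$. $\square$

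Take $\eta$ piecewise linear, and let $M$ be its mapping torus. This is a compact $G$-polyhedron of dimension $a+1$ whose stabilizers are $p$-groups.

**Lemma 3.11.** *If $(V\times M)/G$ has an $n$-model $T$, then so does $\hat V$.*

*Proof.* For an arc $I\subset\mathbb R/\mathbb Z$, let $M_I$ be its preimage in $M$. For an open set $U\subset\hat V$ with preimage $\tilde U\subset V$, put $T_I(U)=T((\tilde U\times M_I)/G)$. In the diagram
$$T_{(0,1)}\xleftarrow{\ \simeq\ }T_{(0,1/3)}\longrightarrow T_{(2/3,4/3)}\xleftarrow{\ \simeq\ }T_{(2/3,1)}\xrightarrow{\ \simeq\ }T_{(0,1)},$$
the marked maps are equivalences, because a half-open interval has no compactly supported cohomology. We obtain a self-map $\hat\eta$ of $\Sigma T_{(0,1)}$. On its homology $H_c^{n-*}((\tilde U\times J)/G)$ it induces $\eta^*$.

The operator $\eta^*+u-1$ restricts to the unit $u$ on $H_c^*(U)$. By Lemma 3.10 and the Leray spectral sequence, it is nilpotent on the homology of the cofibre of the pullback map from $U$ to $(\tilde U\times J)/G$. Let $T'$ be the telescope of $\hat\eta+u-1$ on $\Sigma T_{(0,1)}$. Then pullback gives an equivalence $\Sigma^nF_{\hat V}\to\Sigma^\infty T'$. $\square$

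**Proposition 3.12.** *For each $p\mid N$, the space $\hat V$ has an $n$-model at $p$ whenever*
$$n\ \ge\ d+\frac{c_p+(d-p\gamma_p)_+}{p-1}+o(d).$$
*For abelian $G$, the error term is as in Theorem 3.1.*

*Proof.* We take all complexes to be polyhedra and all maps to be semialgebraic, using equivariant simplicial approximation. For a $G$-space $\mathcal U$, let $\mathcal U_0$ be the set of points with nontrivial stabilizer.

*Step 1: an auxiliary manifold.* Let $B=B_{d+a+1}$ be given by Lemma 3.3. Embed $M\times B$ equivariantly in a representation $W$, and put $w=\dim W$. A $G$-complex of dimension $k$ embeds in $\mathbb R[G]^{2k+1}$, so we can take $w=o(d)$.

If $G$ is abelian, then $B$ is a point and $G/P$ acts freely on $M$. For each cyclic factor of $G/P$, with faithful character $L$, choose an equivariant map $M\to S((a+2)L)$. Combining these maps with an embedding of $M/G$ gives $w=O(\log^2N)$.

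Let $O\subset W$ be a bounded, invariant, open neighbourhood of $M\times B$, so small that all stabilizers on its closure are abelian $p$-groups. Put $\mathcal U=V\times O$. Then $\dim\mathcal U_0\le d-\gamma_p+w$.

*Step 2: removing fixed directions.* Let $C$ run over the subgroups of order $p$, and let $\Pi_C$ be the orthogonal projection onto $V^C$. For $\beta\in O$ define
$$E(\beta)=\langle C:\operatorname{dist}(\beta,W^C)\le\epsilon\rangle,\qquad
\Theta_\beta=\sum_C\big(\epsilon-\operatorname{dist}(\beta,W^C)\big)_+(I-\Pi_C).$$
By compactness, every $E(\beta)$ is elementary abelian if $\epsilon>0$ is small. It contains every subgroup of order $p$ that fixes $\beta$. Also, $E(\beta')\subset E(\beta)$ for $\beta'$ near $\beta$.

Consider the $G$-map $q(v,\beta)=(\Theta_\beta v,\beta)$. Since $\Theta_\beta$ vanishes on $V^{E(\beta)}$, the image of $q$ has dimension at most $c_p+w$.

The map $q$ preserves the free part of $\mathcal U$. Indeed, suppose that $C$ fixes $q(v,\beta)$. Then $\Pi_C$ commutes with $\Theta_\beta$, so $\Theta_\beta(I-\Pi_C)v=0$. Since $\Theta_\beta\ge\epsilon(I-\Pi_C)$, it follows that $C$ fixes $v$.

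*Step 3: compression.* Let $X=X_{c_p+w}$ be given by Proposition 3.4. There is a $G$-map $\kappa:\mathcal U\setminus\mathcal U_0\to X$ that factors through $q$. Define closed subsets of $(\mathcal U\times X)/G$ by
$$Z_0=(\mathcal U_0\times X)/G,\qquad Z=Z_0\cup\operatorname{graph}(\kappa)/G .$$
The complement $Z^\circ$ is a smooth manifold of dimension $d+w$. The set $Z_0$ has dimension at most
$$\delta=d-\gamma_p+w+\dim X=d-\gamma_p+c_p/p+o(d).$$

We claim that $(Z,Z_0)$ is $(d-c_p)$-ruled, with leaves the images of the sets $(v+V^{E(\beta)})\times\{\beta\}\times\{x\}$. The stabilizer of $(\beta,x)$ is an abelian $p$-group with no element of order $p^2$. It is therefore contained in $E(\beta)$, and each of these sets maps injectively to the quotient.

For property 1, filter by the closed sets $\{|E(\beta)|\ge p^i\}$. On each difference, $E(\beta)$ is locally constant. The required map projects $v$ onto the orthogonal complement of $V^{E(\beta)}$.

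For property 2, consider translations by $V^{E(\beta)}$. Over a neighbourhood of $\beta$ they preserve $\mathcal U_0$ and leave $q$, and hence $\kappa$, unchanged. They also commute with the stabilizer of $(v,\beta,x)$. This gives the product chart and proves the claim.

By Lemma 3.9, $Z$ has an $(n+2)$-model as soon as $n-d-w\ge3$ is odd and
$$n\ge\frac{p(\delta+1)}{p-1},\qquad n\ge d+w+\frac{c_p+w}{p-1}. \tag{4}$$

*Step 4: returning to $\hat V$.* Lemma 3.8, applied to $Z\to\mathcal U/G$, gives an $(n+4)$-model of $\mathcal U/G$.

By Lemma 3.3, there is a $G$-map from the free part of $V\times M$ to $B$. The union of its graph with $(V\times M)_0\times B$ is closed in $\mathcal U$. Its orbit space therefore has an $(n+4)$-model as well. A second application of Lemma 3.8 gives an $(n+6)$-model of $(V\times M)/G$. Lemma 3.11 then gives one of $\hat V$.

The larger of the two bounds in (4) is the one in the statement, with the asserted error terms. $\square$

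The last ingredient is proved in Appendix A.

**Proposition 3.13.** *Suppose that $G\le SO(V)$, that $n-d\ge5$ is odd, and that $\hat V$ has an $n$-model at every prime dividing $N$. Then $m_{\rm PL}(V,G)\le n+1$.*

*Proof of Theorem 3.1.* Replacing $V$ by $V\oplus\det V$ makes the action orientation preserving. It changes $d$, $c_p$ and $\gamma_p$ by at most one, and it cannot decrease $m_{\rm PL}$. Now apply Propositions 3.12 and 3.13. $\square$

### 3.4 Representations of signals

Theorems 2.1 and 3.1 together give the following.

**Corollary 3.14.** *Fix $G$. If $\gamma_p\ge d/p-o(d)$ for every $p\mid N$, then both $m(V,G)$ and $m_{\rm PL}(V,G)$ equal*
$$d+\max_{p\mid N}\frac{c_p}{p-1}+o(d).$$

Let $p$ be the smallest prime dividing $N$, and let $r$ be the $p$-rank of $G$. Put
$$\theta(G)=1+\frac1p+\dots+\frac1{p^r}.$$

**Corollary 3.15.** *Both $m(V,G)$ and $m_{\rm PL}(V,G)$ equal $\theta(G)d+o(d)$ in each of the following situations.*

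1. *The group $G$ is any fixed finite group, and $\operatorname{tr}_V(g)=o(d)$ for all $g\ne1$. This includes the spaces $\mathbb R[G]^k$ of signals with $k\to\infty$ channels.*
2. *The group $G$ is abelian, $V=\mathbb R[G]^k$, and $d=kN\to\infty$. Here the error is uniform in $G$ and $k\ge1$.*

*Proof.* (1) By the character formula, $\dim V^H=d/|H|+o(d)$ for every subgroup $H$. For a prime $q\mid N$, let $r_q$ be the $q$-rank of $G$. Then
$$\gamma_q=(1-1/q)d+o(d),\qquad \frac{c_q}{q-1}=(q^{-1}+\dots+q^{-r_q})d+o(d).$$
Corollary 3.14 applies. The maximum occurs at $q=p$, since $1/(q-1)\le1/p$ for $q>p$.

(2) The same formulas now hold exactly, and $N\le d$. The upper bound follows from the abelian case of Theorem 3.1.

For the lower bound, fix $0<\epsilon<1$. If $p>1+1/\epsilon$, the inequality $m(V,G)\ge d$ is already within $\epsilon d$ of the claim. Otherwise, choose an elementary abelian $p$-subgroup $E$ of rank $\min\{r,\lceil\log_2(1/\epsilon)\rceil\}$. The indicator function of $E$ is a point of $V$ with stabilizer $E$. Its image in $V/G$ has a neighbourhood homeomorphic to $V/E$. Only finitely many isomorphism types of $E$ occur, so Theorem 2.1 gives
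$$m(V,G)\ge m(V,E)\ge\theta(E)d-C_\epsilon\log d\ge(\theta(G)-\epsilon)d-C_\epsilon\log d .\qquad\square$$

Part 2 gives the first two rows of the table in Section 1, and part 1 gives the other three.

**Remark 3.16.** *Our embeddings can be computed from coorbits. Let $\Phi_{\mathbf w,S}$ be any injective coorbit embedding of [5], and let $\Psi$ attain $m_{\rm PL}(V,G)$. Both are linear on the cones of a common fan. Hence $\Psi=\psi\circ\Phi_{\mathbf w,S}$ for a continuous piecewise linear map $\psi$. Under the hypothesis of Corollary 3.14, replacing the final linear projection of [5] by a piecewise linear map therefore achieves the asymptotically optimal target dimension. Our proof does not give an efficient construction of $\psi$ or a bound on its distortion.*

**Remark 3.17.** *Corollary 3.14 needs some hypothesis on $\gamma_p$. Let a generator of $\mathbb Z/4$ act on $\mathbb C\oplus\mathbb R^{d-2}$ by $(i,-1)$. Then $c_2=\gamma_2=2$. However, the orbit space contains $\mathbb R^{d-2}/\{\pm I\}$, so $m(V,G)=2d-O(\log d)$. In this example the upper bound in (1) is the sharp one. We do not know the asymptotic value of $m(V,G)$ for every representation with $\gamma_p<d/p$.*

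## Appendices

## A Proof of Proposition 3.13

*Proof.* Choose a $G$-invariant simplicial fan in $V$. After subdivision, $\hat V$ is the open cone on a finite simplicial complex $K$. Let $\sigma$ range over the simplices of $K$, including $\emptyset$, and let $|\sigma|\le d$ be the number of vertices. The corresponding cone has dimension $|\sigma|$. Write $U_\sigma\subset\hat V$ for its open star, and put $c=n-d$.

*Step 1: combining the primes.* We use Zabrodsky's mixing construction [34]. Each $U_\sigma$ is homeomorphic to $V/H$ for a subgroup $H$ of $G\le SO(V)$. After inverting $N$, integration therefore identifies $H_c^*(U_\sigma)$ with $\mathbb Z[1/N]$ in degree $d$, naturally in $\sigma$.

Let $T^p$ be the model at $p$. Integration gives a map from the diagram $T^p(U_\sigma)$ to the constant diagram $K(\mathbb Q,c)$. Since $c$ is odd, this map is a rationalization. Let $T_\sigma$ be the fibre product, over $K(\mathbb Q,c)$, of $S^c[1/N]$ and all the $T^p(U_\sigma)$. It is pointed and simply connected. Its localization is $T^p(U_\sigma)$ at $p\mid N$, and $S^c[1/N]$ away from $N$.

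Put $\partial T_\sigma=\operatorname{colim}_{\rho\supsetneq\sigma}T_\rho$, the pointed colimit. By (3) and the localizations just described,
$$H_*(T_\sigma,\partial T_\sigma)=\mathbb Z,\quad\text{concentrated in degree }n-|\sigma|. \tag{5}$$
When $\rho\supset\sigma$ has one more vertex, the boundary map between the groups (5) is an isomorphism, since this holds at every prime. In particular, each $T_\sigma$ has finitely generated total homology, and we may take it to be a finite complex.

*Step 2: Poincaré duality.* Let $\sigma^*$ be the nerve of the poset $\{\rho\supseteq\sigma\}$. It is the cone on $\partial\sigma^*=\bigcup_{\rho\supsetneq\sigma}\rho^*$. Let $C_\sigma\simeq T_\sigma$ be the unpointed homotopy colimit of the $T_\rho$ over this poset. Let $D_\sigma$ be the mapping cylinder of $C_\sigma\to\sigma^*$, and put
$$\partial C_\sigma=\bigcup_{\rho\supsetneq\sigma}C_\rho,\qquad C'_\sigma=\bigcup_{\rho\supsetneq\sigma}D_\rho,\qquad\partial D_\sigma=C_\sigma\cup_{\partial C_\sigma}C'_\sigma .$$

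The space $D_\sigma$ is contractible. The map $\partial C_\sigma\to C'_\sigma$ is an equivalence on fundamental groupoids, because the $T_\rho$ are simply connected. Thus $\partial D_\sigma$ is simply connected.

The base points split the map $H_*(C_\sigma,\partial C_\sigma)\to H_*(\sigma^*,\partial\sigma^*)$, and its kernel is the group (5). The exact sequence of the triple $(D_\sigma,\partial D_\sigma,C'_\sigma)$ now gives
$$H_{*+1}(D_\sigma,\partial D_\sigma)\cong H_*(T_\sigma,\partial T_\sigma).$$
Hence $(D_\sigma,\partial D_\sigma)$ is homotopy equivalent to a ball of dimension $n+1-|\sigma|$ and its boundary. By Step 1, the boundary of its fundamental class restricts to a fundamental class on every $D_\rho$ with $|\rho|=|\sigma|+1$ and $\rho\supset\sigma$.

We check by downward induction that $(D_\sigma;C_\sigma,C'_\sigma)$ is a Poincaré triad. By the induction hypothesis and Mayer–Vietoris, $(C'_\sigma,\partial C_\sigma)$ is a Poincaré pair whose fundamental class is the image of $[\partial D_\sigma]$. Cap product with $[\partial D_\sigma]$ maps the cohomology sequence of $(\partial D_\sigma,C'_\sigma)$ to the homology sequence of $(\partial D_\sigma,C_\sigma)$. The five lemma gives duality for $(C_\sigma,\partial C_\sigma)$. Constant coefficients suffice, since $C_\sigma$ is simply connected.

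*Step 3: surgery.* Choose a homotopy equivalence from the $(n+1)$-ball and its boundary to $(D_\emptyset,\partial D_\emptyset)$, and cover it by a map of trivial stable normal bundles. By transversality, we can deform it so that the boundary sphere is divided into manifold faces lying over the $C_\sigma$ and the $D_\sigma$. Let $W_\sigma$ be the face over $D_\sigma$, with $W_\emptyset$ the whole ball. Each $W_\sigma\to D_\sigma$ is a degree one normal map, because its fundamental class is an iterated boundary of the original one.

Apply Theorem 1.7 to these maps in order of decreasing $|\sigma|$, working relative to the part over $C'_\sigma$. Extend each surgery over the larger faces by attaching its trace times a collar. The theorem applies because $\dim W_\sigma=n+1-|\sigma|\ge6$ and both $D_\sigma$ and $C_\sigma$ are simply connected. In the end, every $W_\sigma$ is a contractible PL manifold with simply connected boundary. By the $h$-cobordism theorem, it is a PL ball.

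*Step 4: the embedding.* The balls $W_\sigma$ have disjoint interiors, and $W_\rho\subset\partial W_\sigma$ for $\rho\supsetneq\sigma$. We embed $\sigma^*$ in $W_\sigma$ by downward induction. Its base $\partial\sigma^*$ is already embedded in $\partial W_\sigma$, and we extend by coning.

This gives a PL embedding of $K\cong\partial\emptyset^*$ in $\partial W_\emptyset$. Identify $\partial W_\emptyset$ with the boundary of the cube $[-1,1]^{n+1}$, and extend by positive homogeneity to an embedding $\hat V\to\mathbb R^{n+1}$. Its composite with $V\to\hat V$ is invariant, separates orbits, and is linear on the cones of a finite fan. $\square$
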